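# FOAM Revisited: Convergence Rates and a Sharp Noise Threshold for Blocked State Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizer states take much of the memory used to train large language models. FOAM (Wen et al., 2025) shrinks them by keeping Adam's moments only for the means of blocks of $2^l$ gradient entries. Its main theorem states an $O(\log T/\sqrt T)$ rate for the squared gradient norm under unbiased noise of bounded variance. We show that this statement is false at every fold level $l\ge1$, and we prove a replacement for the unmodified algorithm. The new bound controls the $\ell_1$ norm of the gradient, needs no bounded gradients, and contains no negative power of the stabilizer $\epsilon$. For arbitrary noise it is uniform in $l$, with an error floor of the best possible order once the noise exceeds $\epsilon$. For Gaussian noise that is balanced within blocks, the floor vanishes at any batch size, and a constant step removes the logarithm. We also determine how much balance is needed. For independent Gaussian coordinates, the critical ratio of standard deviations within a block is $1+(4\sqrt{2/\ln2}+o(1))/\sqrt l$. Below this ratio FOAM converges. Above it, FOAM can diverge on a convex problem on which Adam converges.

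## 1 Introduction

Adam (Kingma and Ba, 2015) stores two numbers per parameter, which is expensive for large models. Memory-efficient variants keep these numbers in a subspace or share them between parameters. FOAM (Wen et al., 2025) tracks the moments of block means only, and adds the remaining part of the current gradient to both the numerator and the denominator of the update. This divides the state by $2^l$ and performs well in language model training.

Theorem 4.4 of Wen et al. asserts that folding preserves the convergence rate. For a smooth objective with bounded gradients, unbiased noise of bounded variance, and steps $\eta_0/\sqrt t$, it states that
$$\min_{t\le T}\mathbb E\|\nabla f(W_t)\|_2^2=O(\log T/\sqrt T).\tag{1}$$
The proof of their Lemma A.3 treats the preconditioned noise as centered, although the preconditioner depends on that noise. We show that this gap cannot be closed, and we identify noise conditions under which FOAM does converge. Our contributions are the following.

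- **A convergence theorem for unmodified FOAM.** Theorem 4.4 holds with fixed decay rates, any $\epsilon>0$, and no gradient bound. It gives exact convergence under balanced Gaussian noise. For batches of size $B$ and negligible $\epsilon$, it gives a floor of order $B^{-1/2}$ in general, and of order $B^{-1}$ for non-Gaussian noise with balanced covariance and bounded standardized third moments.
- **A matching counterexample.** Theorem 4.6 refutes (1) and shows that the general floor has the right order.
- **A sharp threshold.** Theorem 4.7 finds, with its exact leading constant, how unequal the noise in a block may be. The failure beyond this threshold is caused by folding and does not occur for Adam.

## 2 Related Works

**Table 1.** Guarantees for optimizers with compressed states.

| Method | Noise | Bounded gradients | Guarantee |
|---|---|---|---|
| FOAM, as stated by Wen et al. | bounded variance | needed | (1), refuted here |
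| AdamPM | bounded variance | needed | $\mathbb E\Vert\nabla f\Vert_2^2=O(\log T/\sqrt T+(1+1/\epsilon)\sigma^2)$ |
| PreFira | bounded almost surely | needed | $\mathbb E\Vert\nabla f\Vert_2^2=O(T^{-1/2})$, constants depend on $\epsilon$ |
| SMRC (not adaptive) | bounded variance | not needed | $\mathbb E\Vert\nabla f\Vert_2=O(T^{-1/4})$ |
| **FOAM, this paper** | arbitrary, mean $\ell_1$ norm $\omega$ | not needed | $\mathbb E\Vert\nabla f\Vert_1=O(T^{-1/2}+\omega+d\epsilon)$ |
| **FOAM, this paper** | balanced Gaussian | not needed | $\mathbb E\Vert\nabla f\Vert_1=O(T^{-1/4})$, uniformly as $\epsilon\to0$ |

One line of work analyses compressed states. He et al. (2024) show that GaLore can fail under anisotropic noise. Nguyen and Nguyen (2024) and Yang et al. (2026, SMRC) prove convergence for subspace momentum combined with an SGD step on the residual. Wei et al. (2026) give counterexamples for Fira and repair it by computing the residual's scaling from past gradients (PreFira). These results do not cover FOAM's normalization of each residual entry by its own current value. Ji et al. (2026) adapt the FOAM analysis to AdamPM, which pools only second moments. Their floor vanishes under a relative-noise condition whose tolerance is proportional to $\epsilon$.

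A second line concerns the bias of normalized updates. Skewed noise defeats Adam (Reddi et al., 2018) and signSGD (Karimireddy et al., 2019). Symmetry restores convergence for signSGD with unimodal noise (Bernstein et al., 2019) and for Adam on simple quadratics (Dereich et al., 2025). For FOAM, we find that even Gaussian noise is not enough.

Several of our tools are borrowed. The $\ell_\infty/\ell_1$ geometry comes from Bernstein et al. (2018) and Balles et al. (2020). Safaryan and Richtárik (2021) apply normal approximation to mini-batch sign methods. The mean update at a frozen point is the analogue of the Adam vector field of Dereich and Jentzen (2024), and conditioning on an earlier iterate is standard for Markovian noise (Srikant and Ying, 2019). Our counterexamples trap the iterates in a linear region of a convex function, as in Wei et al. (2026). The main new ingredient is the analysis of the interaction between block mean and residual in Lemmas A.1–A.4.

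## 3 Motivation and Algorithm

### 3.1 Full-Adam

We view the weights as a vector in $\mathbb R^d$, and operations on vectors are entrywise. Let $G_t$ be the stochastic gradient, with $G_t=0$ for $t\le0$. Put $\alpha_j=(1-\beta_1)\beta_1^j$ and $\gamma_j=(1-\beta_2)\beta_2^j$. Adam without bias correction takes the step
$$W_{t+1}=W_t-\eta_tU_t,\qquad U_t=\frac{M_t}{\sqrt{V_t}+\epsilon},\tag{2}$$
with $M_t=\sum_{j\ge0}\alpha_jG_{t-j}$ and $V_t=\sum_{j\ge0}\gamma_jG_{t-j}^2$.

### 3.2 FOAM

Partition the coordinates into blocks of size $k=2^l$. Let $P$ replace each entry by the mean of its block. It is an orthogonal projection and does not increase the $\ell_1$ norm. With $X_t=PG_t$ and $R_t=G_t-X_t$, FOAM applies (2) with
$$M_t=\sum_{j\ge0}\alpha_jX_{t-j}+R_t,\qquad V_t=\tilde V_t+R_t^2,\qquad \tilde V_t=\sum_{j\ge0}\gamma_jX_{t-j}^2 .$$
This is Algorithm 1 of Wen et al., with their scaling coefficient absorbed into $\eta_t$. The case $l=0$ is Adam.

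The following informal picture motivates our results. Suppose the gradient is small, with block mean $\mu$ and residuals $r_i$, and coordinate $i$ has Gaussian noise of size $\sigma_i$. The mean update is about $a_i\mu+b_ir_i$, where $b_i\propto1/\sigma_i$. The gain $a_i$ is larger than $b_i$ by a factor of about $\frac12\ln k$, because the momentum is divided by roughly $|R_{t,i}|$, which is sometimes tiny. Some coordinates therefore move uphill on average. Since $\sum_ir_i=0$, the block as a whole still descends if the $\sigma_i$ are close enough to one another.

## 4 Theoretical Results

Unless stated otherwise, $l\ge1$, $\epsilon>0$, $0\le\beta_1\le\beta_2$ and $0<\beta_2<1$. This includes the values $(0.9,0.95)$ used by Wen et al. The point $W_1$ and the steps $\eta_t>0$ are deterministic, with $\eta_t$ nonincreasing and $t\eta_t$ nondecreasing.

**Assumption 4.1 (Smoothness).** We have $\Delta=f(W_1)-\inf f<\infty$, and $\|\nabla f(W)-\nabla f(W')\|_1\le L\|W-W'\|_\infty$ for all $W,W'$.

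**Assumption 4.2 (Noise).** We have $G_t=\nabla f(W_t)+Z_t(W_t)+e_t$, with $Z_t$ and $e_t$ adapted to a filtration $(\mathcal F_t)$, and the following hold.

1. $\mathbb E\|e_t\|_1\le\omega$.
2. Each $Z_t$ is a copy of a measurable random field $Z$, independent of $\mathcal F_{t-1}$. It satisfies $\mathbb E\|Z(W)\|_1\le S$ and $\mathbb E\|Z(W)-Z(W')\|_1\le L\|W-W'\|_\infty$.
3. For each $W$ there is a centered Gaussian vector $Z^\circ(W)$, with covariance measurable in $W$ and $\mathbb E\|Z^\circ(W)\|_1\le S$. For every $i$, the laws of the pairs $((PZ(W))_i,Z_i(W))$ and $((PZ^\circ(W))_i,Z_i^\circ(W))$ differ by at most $\delta\in[0,1]$ on every convex Borel subset of $\mathbb R^2$.

These assumptions cover the setting of Wen et al., whose proof also uses $\inf f>-\infty$. Euclidean smoothness with constant $L_2$ allows $L=dL_2$. Any noise of variance $\sigma^2$ is covered by $Z=Z^\circ=0$ and $\omega=\sqrt d\,\sigma$. The term $e_t$ may even be biased or have infinite variance.

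**Definition 4.3 (Balance).** Let $\tau\in(0,1]$. A centered Gaussian vector is *$\tau$-balanced* if on each block it either vanishes or has the following properties. Its block mean is uncorrelated with its residuals, and their respective standard deviations $s_0$ and $s_1,\dots,s_k$ satisfy
$$0<s_0\le\min_{i\ge1} s_i,\qquad \frac{\min_{i\ge1} s_i}{\max_{i\ge1} s_i}\ge\big(1-\Lambda^{-1/2}\big)^2+\tau,\qquad\text{where }\Lambda=3+\ln\frac{\max_{i\ge1} s_i}{s_0}.$$

Scales and correlations across blocks are unrestricted. Zero noise is $1$-balanced, and noise that is isotropic within each block is $(3+l)^{-1/2}$-balanced. A ratio of $2$ between residual scales is allowed, with $\tau=1/18$, whenever $\max_is_i\le400s_0$.

Draw $\hat t\in\{1,\dots,T\}$ independently, with probabilities proportional to $\eta_t$, and set
$$Q_T=\frac{\Delta+L\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}+\omega .$$

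**Theorem 4.4 (Convergence of FOAM).** *Let Assumptions 4.1 and 4.2 hold, with every $Z^\circ(W)$ $\tau$-balanced. Then*
$$\mathbb E\|\nabla f(W_{\hat t})\|_1\le C\Big(Q_T+\sqrt{(S+d\epsilon)Q_T}+\delta(S+d\epsilon)\Big),\tag{3}$$
*where $C=C(\beta_2)\tau^{-9}$. If in addition $e_t=0$, $Z=Z^\circ$, $\mathbb E\|Z(W)\|_2^2\le\sigma^2$ and $\|\nabla f(W_t)\|_2\le C_0$, then*
$$\mathbb E\|\nabla f(W_{\hat t})\|_2^2\le C\,(C_0+\sigma+\epsilon)\,Q_T.\tag{4}$$

For balanced Gaussian noise and $\eta_t=\eta_0/\sqrt t$, inequality (4) proves (1), with a constant that stays bounded as $\epsilon\to0$. The constant step $\eta_t=\sqrt{\Delta/(LT)}$ gives $Q_T=2\sqrt{L\Delta/T}+\omega$ and removes the logarithm.

**Corollary 4.5.** *Let Assumption 4.1 hold and use this constant step. In (a) and (c), $G_t$ averages $B$ independent unbiased sample gradients whose coordinate standard deviations sum to at most $S_1$. The implied constants depend only on $\beta_2$, and in (b) and (c) also on $\tau$.*

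*(a) For any such noise and every fold level,*
$$\mathbb E\|\nabla f(W_{\hat t})\|_1=O\big(\sqrt{L\Delta/T}+S_1/\sqrt B+d\epsilon\big).$$

*(b) For $\tau$-balanced Gaussian noise satisfying Assumption 4.2 with $e_t=0$,*
$$\mathbb E\|\nabla f(W_{\hat t})\|_1=O\big(\sqrt{L\Delta/T}+\sqrt{S+d\epsilon}\,(L\Delta/T)^{1/4}\big).$$

*(c) Suppose the sample noise satisfies the Lipschitz condition of Assumption 4.2 and has the covariance of a $\tau$-balanced vector. Suppose also that its nonzero pairs (block mean, entry), once standardized, have third absolute moment at most $m_3$. Then the bound in (b) holds with $S=S_1/\sqrt B$ and the additional term $O\big(m_3(S_1/B+d\epsilon/\sqrt B)\big)$.*

*Proof.* For (a), take $Z=Z^\circ=0$ and $\omega=S_1/\sqrt B$. For (b), take $\delta=\omega=0$. For (c), let $Z^\circ$ have the covariance of the batch noise. Bentkus (2003) proved that, for i.i.d. centered $Y_j\in\mathbb R^p$ with identity covariance, the law of $B^{-1/2}\sum_{j\le B}Y_j$ is within $400p^{1/4}\mathbb E\|Y_1\|_2^3/\sqrt B$ of the standard Gaussian on convex sets. With $p=2$ this gives $\delta=O(m_3/\sqrt B)$. ∎

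When $d\epsilon$ is negligible, part (a) matches the large-batch guarantee of signSGD (Bernstein et al., 2018; Balles et al., 2020), at any compression ratio. The next result shows that its floor is necessary.

**Theorem 4.6 (Necessity of the floor).** *Let $l\ge1$, $\beta_1,\beta_2\in[0,1)$ and $\omega\ge d\epsilon$. There are a convex $f\ge0$ with bounded Lipschitz gradient, a point $W_1$, and i.i.d. bounded centered noise $e_t$ with $\mathbb E\|e_t\|_1=\omega$, such that FOAM with $G_t=\nabla f(W_t)+e_t$ has*
$$\mathbb E\|\nabla f(W_t)\|_1\ge3\omega/32\quad\text{for all }t.$$

This instance meets all the assumptions of Wen et al., so (1) is false in general. Our last result shows that some balance is needed even for Gaussian noise.

**Theorem 4.7 (Sharp threshold).** *Let $x_*=4\sqrt{2/\ln2}\approx6.79$, and fix $x\ge0$ with $x\ne x_*$. Let $\mathcal G_l(x)$ be the class of centered Gaussian vectors with independent coordinates whose standard deviations are positive and differ within each block by a factor of at most $1+x/\sqrt l$. For all $l\ge l_0(x,\beta_2)$ and all $\epsilon>0$, the following hold.*

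*(a) If $x<x_*$, Theorem 4.4 holds with "$\tau$-balanced" replaced by "in $\mathcal G_l(x)$" and with $C=C(\beta_2)\,l^9$.*

*(b) If $x>x_*$, there are i.i.d. additive noise in $\mathcal G_l(x)$, a convex $f\ge0$ with bounded Lipschitz gradient, and a point $W_1$, such that with probability at least $1/2$ the gradient $\nabla f(W_t)$ stays equal to a fixed nonzero vector and $f(W_t)\to\infty$. On the same instance, Adam satisfies (3) and (4) with $\delta=\omega=0$ and $C=C(\beta_2)$.*

## 5 Conclusion

FOAM does not converge under bounded variance alone. It does reach the noise level, at a speed that is independent of the fold level. Under balanced Gaussian noise it converges exactly, with fixed decay rates and a fixed batch size. The tolerated imbalance decays like $l^{-1/2}$, which is very slow in the compression ratio $2^l$. This suggests folding together parameters whose gradient noise has similar size.

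# Appendix

## A Lemmas and Proofs

Write $\beta=\beta_2$. The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $\beta$, and $\|\cdot\|$ is the Euclidean norm. Put $\chi=(1,\alpha_0/\sqrt{\gamma_0},\alpha_1/\sqrt{\gamma_1},\dots)$ and $K=\|\chi\|$. Since $\alpha_j/\sqrt{\gamma_j}\lesssim\beta^{j/2}$, we have $K\lesssim1$.

**The frozen model.** Fix a noise vector $Z$, a gradient $g$, a block-constant offset $w\ge0$ and a horizon $J\ge1$. Put $\mu=Pg$ and $r=g-\mu$. Let $G'_0,\dots,G'_J$ be independent copies of $g+Z$, and set $X'_j=PG'_j$ and $R'=G'_0-X'_0$. Define
$$z_i=(R'_i,\sqrt{\gamma_0}X'_{0,i},\dots,\sqrt{\gamma_J}X'_{J,i}),\qquad D_i=\sqrt{w_i+\|z_i\|^2}+\epsilon,$$
$$h_i=\mathbb E\frac{\langle\chi,z_i\rangle}{D_i},\qquad \mathcal E=\sum_i(\mu_i^2+r_i^2)\,\mathbb E\frac1{D_i}.$$
For $c\in(0,1]$, call $Z$ *$c$-coercive* if $\langle g,h\rangle\ge c\,\mathcal E$ for all $g$, $w$ and all $J\ge1$ with $\beta^{J+1}\le c$.

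For scalar $w\ge0$, the function $D(z)=\sqrt{w+\|z\|^2}+\epsilon$ is convex, $1$-Lipschitz and at least $\|z\|$. Hence
$$\Big\|\frac z{D(z)}-\frac{z'}{D(z')}\Big\|\le2\min\Big\{1,\frac{\|z-z'\|}{D(z')}\Big\}.\tag{5}$$

### A.1 Additional Lemmas

We begin with one coordinate whose block mean and residual are independent. Let $X_0,\dots,X_J\sim N(\mu,s_0^2)$ and $R\sim N(r,s^2)$ be independent, where $0<s_0\le s$ or $s_0=s=0$. Assume $\Gamma:=\sum_{j\le J}\gamma_j=1-\beta^{J+1}\ge3/4$. With $\phi(u)=1/(\sqrt u+\epsilon)$ and $v=w+\sum_{j\le J}\gamma_jX_j^2$, put
$$H(r)=\mathbb E\Big[\Big(\sum_{j\le J}\alpha_jX_j+R\Big)\phi(v+R^2)\Big],\qquad A(r)=\mathbb E\,\phi(v+R^2).$$

**Lemma A.1.** *We have $H(r)=\mu a(r)+rb(r)$ for the positive functions $a,b$ in (7), and:*

1. *$\Gamma b\le a\le A$ and $a(r)\le a(0)$. If $s>0$, then $a(r)\ge e^{-r^2/(2s^2)}a(0)$.*
2. *Multiplying $s$ by $\kappa\ge1$ multiplies $a(0)$ by a factor in $[1/\kappa,1]$.*
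3. *$A\le(3+\ln(s/s_0))\,b$ if $s>0$, and $A=b$ if $s=0$.*

*Proof.* Insert the identity $e^{-x\sqrt u}=\int_0^\infty\frac{x}{2\sqrt\pi\,\theta^{3/2}}e^{-x^2/(4\theta)-\theta u}d\theta$ into $\phi(u)=\int_0^\infty e^{-x(\epsilon+\sqrt u)}dx$. This gives
$$\phi(u)=\int_0^\infty e^{-\theta u}\frac{\varpi(\theta)}{\sqrt{\pi\theta}}\,d\theta,\qquad\varpi(\theta)=\int_0^\infty2xe^{-x^2-2\epsilon x\sqrt\theta}\,dx .$$
The function $\varpi$ is nonincreasing and at most $1$. Completing the square gives
$$\mathbb Ee^{-\theta R^2}=\frac{e^{-\theta r^2/(1+2\theta s^2)}}{\sqrt{1+2\theta s^2}},\qquad\mathbb E[Re^{-\theta R^2}]=\frac{r\,\mathbb Ee^{-\theta R^2}}{1+2\theta s^2},\tag{6}$$
and likewise for $X_j$. Let $d\nu_r=\mathbb E[e^{-\theta(v+R^2)}]\,\varpi(\theta)(\pi\theta)^{-1/2}d\theta$. Then $H=\mu a+rb$, where
$$A=\int d\nu_r,\qquad a=\sum_{j\le J}\alpha_j\int\frac{d\nu_r}{1+2\theta\gamma_js_0^2},\qquad b=\int\frac{d\nu_r}{1+2\theta s^2}.\tag{7}$$
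Part 1 follows from (6) and (7), because $\gamma_js_0^2\le s^2$ and $\Gamma\le\sum_{j\le J}\alpha_j\le1$.

For part 2, write $a(0)=\sum_j\alpha_j\mathbb E\phi(v+\gamma_js_0^2(N_1^2+N_2^2)+s^2N_3^2)$ with independent standard normals $N_i$. Then use that $\phi$ decreases and $\phi(\kappa^2u)\ge\phi(u)/\kappa$.

For part 3, let $s>0$, and put $y=s\sqrt{2\theta}$ and $q=\sqrt\Gamma s_0/s\le1$. The ratio $(1+\Gamma x)/\prod_j(1+\gamma_jx)$ is nonincreasing in $x\ge0$, as its logarithmic derivative shows. So the density of $\nu_r$ in $y$ equals
$$\rho_q(y)=(1+y^2)^{-1/2}(1+q^2y^2)^{-1/2}$$
times a nonincreasing function. Since $(1+y^2)^{-1}$ also decreases, Chebyshev's association inequality gives
$$\frac Ab\le\frac{I_0(q)}{I_1(q)},\qquad I_0=\int_0^\infty\rho_q\,dy,\qquad I_1=\int_0^\infty\frac{\rho_q\,dy}{1+y^2}\le1.\tag{8}$$
The substitution $y\mapsto1/(qy)$ shows that $-qI_0'(q)=I_1(q)$. Also, $I_1$ decreases in $q$, and $I_0(1)=\pi/2=2I_1(1)$. Hence $I_0(q)\le(2+\ln(1/q))I_1(q)$, which proves part 3. ∎

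The next lemma says that a residual of the same sign as the block mean compensates for the amount by which it inflates the denominator.

**Lemma A.2.** *If $\mu,r\ge0$, then $H(r)\ge\Gamma\mu a(0)$.*

*Proof.* We may assume $\mu>0$, so that $v>0$ almost surely. Condition on $v$. Put $p(x)=\sqrt{v+x^2}+\epsilon$ and $F(x)=(p(0)+x)/p(x)$. We claim that
$$F(r+u)+F(r-u)\ge F(u)+F(-u)\qquad(r,u\ge0).\tag{9}$$
If $r\ge u$, the left side is at least $2$ and the right side is at most $2$. For $r<u$, compute
$$p(x)^2F'(x)=\epsilon+\frac{v-p(0)x}{\sqrt{v+x^2}}.$$
This is at least $-p(0)$ for $x\ge0$, and at least $p(0)$ for $x\le0$. So the $r$-derivative of the left side of (9) is at least $p(0)\big(p(u-r)^{-2}-p(u+r)^{-2}\big)\ge0$. This proves (9).

Let $\Psi(v)=\mathbb E[\phi(v+(R-r)^2)-\phi(v+R^2)\mid v]$, which is nonnegative by (6). Averaging (9) over $u=|R-r|$ gives
$$\mathbb E[R\,\phi(v+R^2)\mid v]\ge p(0)\Psi(v)\ge\sqrt v\,\Psi(v).$$
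The numbers
$$c_j=\mathbb E[X_j\Psi(v)]=\mu\int\frac{d(\nu_0-\nu_r)}{1+2\theta\gamma_js_0^2}$$
are nonnegative and nondecreasing in $j$. The ratios $\alpha_j/\gamma_j$ are nonincreasing, because $\beta_1\le\beta_2$. Chebyshev's inequality with weights $\gamma_j/\Gamma$, together with $\sum_j\gamma_jX_j\le\sqrt v$, yields
$$\Gamma\mu\,(a(0)-a(r))=\Gamma\sum_j\alpha_jc_j\le\sum_j\gamma_jc_j\le\mathbb E[\sqrt v\,\Psi(v)]\le rb(r).$$
Adding $\mu a(r)$ completes the proof. ∎

Within a block, $\mu$, $s_0$ and $w$ are common to all coordinates. We write $H_i,A_i,a_i,b_i$ for the functions with $s=s_i$.

**Lemma A.3.** *Consider a block with $\mu\ge0$ and $\max_is_i\le\kappa\min_is_i$, where $\kappa\ge1$. Let $\Lambda\ge1$, $\varsigma=(1-\Lambda^{-1/2})^2$, $\tau\in(0,1]$ and $\beta^{J+1}\le\tau/4$. Suppose that $A_i\le\Lambda b_i$ for every $i$, and that*
$$(\mu+r)H_i(r)\ge\kappa(\varsigma+3\tau/4)\,\mu r\,a_i(0)\qquad\text{for all }r\ge0.\tag{10}$$
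*Then, whenever $\sum_ir_i=0$,*
$$\sum_i(\mu+r_i)H_i(r_i)\ge\frac{\tau}{10\Lambda}\sum_i(\mu^2+r_i^2)A_i(r_i).\tag{11}$$
*Condition (10) holds if $1/\kappa\ge\varsigma+\tau$. In particular, every $\tau$-balanced vector is $(\tau^3/40)$-coercive.*

*Proof.* Put $\lambda=\kappa(\varsigma+\tau/2)\mu\min_ia_i(0)$ and $q_i=(\mu+r_i)H_i(r_i)-\lambda r_i$. The left side of (11) equals $\sum_iq_i$. Writing $r=r_i$, $a=a_i(r)$ and $b=b_i(r)$, we show that
$$q_i\ge\tfrac\tau7(\mu^2a+r^2b).\tag{12}$$

If $r\ge0$, then (10) and $\varsigma+3\tau/4\le7/4$ give $\lambda r\le(1-\tau/7)(\mu+r)H_i(r)$. This implies (12).

If $r<0$, then
$$q_i=(\mu\sqrt a-|r|\sqrt b)^2-\mu|r|a\big(1-\sqrt{b/a}\big)^2+\lambda|r|.$$
Parts 1 and 2 of Lemma A.1 give $\lambda\ge(\varsigma+\tau/2)\mu a$. Also $1/\Lambda\le b/a\le1/\Gamma\le1+\tau/3$, so $(1-\sqrt{b/a})^2\le\varsigma+\tau/9$. Since $\frac7{18}a\ge\frac27\sqrt{ab}$, we get
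$$q_i\ge(\mu\sqrt a-|r|\sqrt b)^2+\tfrac{2\tau}7\mu|r|\sqrt{ab},$$
which implies (12). Now (11) follows from $\min\{a,b\}\ge3A_i(r)/(4\Lambda)$.

If $1/\kappa\ge\varsigma+\tau$, then $\kappa(\varsigma+3\tau/4)\le1-\tau/4\le\Gamma$, so Lemma A.2 gives (10).

For a balanced vector, $h_i=H_i(r_i)$. Both sides of (11) are unchanged by $g\mapsto-g$, so we may assume $\mu\ge0$ in each block. Use $\kappa=\Lambda=1$ on noiseless blocks, and the values from Definition 4.3 on the others. Finally, $\tau\le1-\varsigma\le2\Lambda^{-1/2}$ gives $\tau/(10\Lambda)\ge\tau^3/40$. ∎

**Lemma A.4 (Weak correlation).** *In one coordinate of a Gaussian frozen model, let $0<s_0\le s$, $\Gamma\ge3/4$ and $\Lambda\ge3+\ln(s/s_0)$. Suppose the block mean and the residual have correlation $\varrho$ with $|\varrho|\le1/4$. Let $H$ and $A$ be defined as above, as if they were independent. Then*
$$|h_i-H(r)|\lesssim|\varrho|\,(|\mu|+|r|)\,A(r),\qquad\mathbb E[1/D_i]\lesssim\Lambda A(r).$$

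*Proof.* Write the independent version of $z_i$ as $z=\bar z+y$, where $y$ is centered and $\|\bar z\|\le|\mu|+|r|$. Regressing the block mean on the residual shows that $z_i$ has the law of $\bar z+\mathsf Ty$. Here $\mathsf T$ changes only the second entry, from $y_2$ to $\sqrt{\gamma_0}\,\varrho(s_0/s)y_1+\sqrt{1-\varrho^2}\,y_2$. Thus $\|\mathsf T-I\|\le2|\varrho|\le1/2$.

Let $\Phi(x)=\langle\chi,x\rangle/D(x)$. By (5) and $D(\mathsf Tz)\ge D(z)/2$,
$$|\Phi(\bar z+\mathsf Ty)-\Phi(\mathsf Tz)|\lesssim|\varrho|\,\|\bar z\|/D(z).$$
Away from the origin, differentiation gives $\|\nabla\Phi\|\le2K/D$ and $\|\nabla^2\Phi\|\le5K/D^2$. Hence $\Theta(x)=\Phi(\mathsf Tx)-\Phi(x)$ satisfies $|\Theta|\lesssim|\varrho|$ and $\|\nabla\Theta\|\lesssim|\varrho|/D$. Use the first bound when $\|\bar z\|>D(z)/2$ and the second otherwise, to get
$$|\Theta(z)-\Theta(y)|\lesssim|\varrho|\,\|\bar z\|/D(z).$$
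Since $\Theta$ is odd, $\mathbb E\Theta(y)=0$. Taking expectations proves the first claim.

For the second claim, let $m=\epsilon+\sqrt w+|\mu|+|r|+s$. Jensen's inequality gives $A(r)\gtrsim1/m$. On the other hand,
$$\mathbb E[1/D_i]\le\min\big\{(\epsilon+\sqrt w)^{-1},\ \gamma_1^{-1/2}\,\mathbb E(X_1^2+R^2)^{-1/2}\big\},$$
and $X_1$ is independent of $R$. Apply the argument for (8) with $\epsilon=w=0$ and a single weight equal to $1$. Substituting $u=\theta/(1+2\theta s^2)$ in the integral for $b$, and using $s_0\le s$, gives
$$\mathbb E(X_1^2+R^2)^{-1/2}\le\Lambda\int_0^{1/(2s^2)}\frac{e^{-u(\mu^2+r^2)}}{\sqrt{\pi u}}\,du\le\Lambda\min\big\{(\mu^2+r^2)^{-1/2},s^{-1}\big\}.$$
Therefore $\mathbb E[1/D_i]\lesssim\Lambda/m$. ∎

We now turn to the actual run. Put $g_t=\nabla f(W_t)$, $x_t=\mathbb E\|g_t\|_1$, and $\ell_{t,n}=L\sum_{p=t-n}^{t-1}\eta_p$ for $n<t$. Let
$$\zeta_{t,i}=(R_{t,i},\sqrt{\gamma_0}X_{t,i},\sqrt{\gamma_1}X_{t-1,i},\dots),\qquad N_{t,i}=\frac{\zeta_{t,i}}{\|\zeta_{t,i}\|+\epsilon}.$$
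Then $U_{t,i}=\langle\chi,N_{t,i}\rangle$, so $\|U_t\|_\infty\le K$. Consequently,
$$\|g_p-g_{t-n}\|_1\le K\ell_{t,n}\quad(t-n\le p\le t),\qquad\sum_{n<t\le T}\eta_t\ell_{t,n}\le nL\sum_{t\le T}\eta_t^2.\tag{13}$$

The *model at $(u,n)$* is the frozen model, given $\mathcal F_{u-1}$, with gradient $g_u$, offset $\beta^{n+1}\tilde V_{u-1}$, horizon $n$ and noise $Z^\circ(W_u)$. Let $\mathcal E_{u,n}$ be the expectation of its $\mathcal E$. For $n\ge J$, dropping the lags above $J$ and comparing the offsets shows that
$$\mathcal E_{u,n}\le\beta^{-n/2}\,\mathcal E_{u,J}.\tag{14}$$

**Lemma A.5 (Freezing).** *Let $u=t-n\ge1$ and $\vartheta\in(0,1]$, and let $\psi$ be a fixed vector supported on the first $n+2$ entries. With $z_i,D_i$ from the model at $(u,n)$,*
$$\Big|\mathbb E\sum_ig_{t,i}\langle\psi,N_{t,i}\rangle-\mathbb E\sum_ig_{u,i}\frac{\langle\psi,z_i\rangle}{D_i}\Big|\le\|\psi\|\Big(4\vartheta\mathcal E_{u,n}+\frac{C'(\ell_{t,n}+\omega)}\vartheta+4(n+1)\delta x_u\Big),$$
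*where $C'\lesssim1$.*

*Proof.* Replace $G_p$ by $g_u+Z_p(W_u)$ for $u\le p\le t$. Call the resulting vectors $\zeta_i'$ and $N_i'$, and put $D_i'=\|\zeta_i'\|+\epsilon$. Each replacement has expected $\ell_1$ size at most $2K\ell_{t,n}+\omega$. As $\sum_j\sqrt{\gamma_j}\lesssim1$,
$$\sum_i\mathbb E\|\zeta_{t,i}-\zeta'_i\|\lesssim\ell_{t,n}+\omega.$$
By (5),
$$\|g_{t,i}N_{t,i}-g_{u,i}N_i'\|\le|g_{t,i}-g_{u,i}|+\frac2\vartheta\|\zeta_{t,i}-\zeta_i'\|+2|g_{u,i}|\,\mathbf 1\{D_i'\le\vartheta|g_{u,i}|\}.\tag{15}$$

Given $\mathcal F_{u-1}$, the primed variables form the model at $(u,n)$ with noise $Z(W_u)$ in place of $Z^\circ(W_u)$. Exchange the $n+1$ noise vectors one at a time. Sections of convex sets are convex, so the probability that $z_i$ lies in a given convex set changes by at most $(n+1)\delta$.

The set $\{D\le\vartheta|g_{u,i}|\}$ is convex. By Markov's inequality, the event in (15) therefore has conditional probability at most $\vartheta|g_{u,i}|\,\mathbb E[1/D_i\mid\mathcal F_{u-1}]+(n+1)\delta$.

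The sets $\{\pm\langle\psi,z\rangle>xD(z)\}$ are also convex for $x\ge0$. Integrating over $0\le x\le\|\psi\|$ shows that the conditional means of $\langle\psi,N_i'\rangle$ and $\langle\psi,z_i\rangle/D_i$ differ by at most $2\|\psi\|(n+1)\delta$. Sum over $i$, and use (13) and $g_i^2\le2(\mu_i^2+r_i^2)$. ∎

**Lemma A.6 (Divergence).** *Feed FOAM the inputs $g+\xi_t$, with $g$ fixed and $\xi_t$ i.i.d. Suppose $\frac1n\sum_{t\le n}\langle g,U_t\rangle$ converges almost surely to a negative constant. Then there are a convex $f\ge0$ with bounded Lipschitz gradient and a point $W_1$ such that, under additive noise $\xi_t$, with probability at least $1/2$ we have $\nabla f(W_t)=g$ for all $t$ and $f(W_t)\to\infty$.*

*Proof.* There are $c,M>0$ such that, with probability at least $1/2$, all partial sums of $\langle g,U_t\rangle+c$ are at most $M$. On this event, Abel summation gives $\sum_{t\le n}\eta_t(\langle g,U_t\rangle+c)\le\eta_1M$ for every $n$.

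Let $f(W)=F(\langle g,W\rangle)$, where $F(x)=x^2/2$ for $|x|\le1$ and $F(x)=|x|-1/2$ otherwise. Choose $W_1$ with $\langle g,W_1\rangle=1+\eta_1M$. On the event above, induction shows that the inputs are $g+\xi_t$ and that $\langle g,W_{n+1}\rangle\ge1+c\sum_{t\le n}\eta_t$. The last sum diverges because $\eta_t\ge\eta_1/t$. ∎

### A.2 Proof of Theorem 4.4

We prove (3) and (4) with $C\lesssim c^{-3}$, for any $l\ge0$, whenever every $Z^\circ(W)$ is $c$-coercive. By Lemma A.3, this suffices.

**Step 1: one-step descent.** Take $J\ge1$ with $\beta^{J+1}\le c$, write $\mathcal E_u=\mathcal E_{u,J}$, and let $t>J$. Split $\chi$ into its first $J+2$ entries and the single entries belonging to the lags $n=J+1,\dots,t-1$.

For the first part, use Lemma A.5 with $n=J$ and $\vartheta=c/(8K)$. By coercivity, the frozen term is at least $c\,\mathcal E_{t-J}$.

For the lag $n$, use Lemma A.5 with $\|\psi\|\lesssim\beta^{n/2}$ and $\vartheta=\beta^{n/4}$. In the frozen model, $X'_{n,i}$ is independent of the other entries of $z_i$, so (6) gives $|\mathbb E[X'_{n,i}/D_i]|\le|\mu_i|\,\mathbb E[1/D_i]$. The frozen term thus has absolute value at most $2\alpha_n\mathcal E_{t-n,n}$.

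Combining these bounds with (14), we find $C''\lesssim1$, independent of $J$, such that
$$\begin{aligned}\mathbb E\langle g_t,U_t\rangle\ge{}&\frac c2\mathcal E_{t-J}-\frac{C''}c\big(\ell_{t,J}+\omega+J\delta x_{t-J}\big)\\&-C''\sum_{n=J+1}^{t-1}\beta^{n/4}\big(\mathcal E_{t-n}+\ell_{t,n}+\omega+\delta x_{t-n}\big).\end{aligned}\tag{16}$$
Fix $J\lesssim\ln(2/c)$ so that also $C''\sum_{n>J}\beta^{n/4}\le c/4$.

**Step 2: summation.** Smoothness gives
$$f(W_{t+1})\le f(W_t)-\eta_t\langle g_t,U_t\rangle+LK^2\eta_t^2/2.$$
It also gives $\|g_1\|_1^2\le2L\Delta$, and hence $f(W_{J+1})-\inf f\le2\Delta+LK^2J^2\eta_1^2$.

Multiply (16) by $\eta_t$ and sum over $J<t\le T+J$. The steps are nonincreasing, so each $\mathcal E_u$ with $u\le T$ keeps a coefficient of at least $c\eta_{u+J}/4$. Moreover, $\eta_{u+J}\ge\eta_u/(J+1)$ and $\sum_{t\le T+J}\eta_t^2\le(J+1)\sum_{t\le T}\eta_t^2$. Put $x=\mathbb E\|g_{\hat t}\|_1$. Using (13), we obtain
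$$\mathbb E\,\mathcal E_{\hat t}\lesssim J^3c^{-2}(Q_T+\delta x)\lesssim c^{-3}(Q_T+\delta x).\tag{17}$$

**Step 3: the $\ell_1$ bound.** In the model at $(u,J)$,
$$D_i\le\epsilon+\sum_{n=1}^{u-1}\sqrt{\gamma_{n-1}}\,|X_{u-n,i}|+|R_i'|+\sum_{j\le J}\sqrt{\gamma_j}\,|X'_{j,i}|.\tag{18}$$
By (13), $\mathbb E\|G_{u-n}\|_1\le x_u+K\ell_{u,n}+S+\omega$. Sum (18) over $i$ and average over $u=\hat t$. With $\bar S=S+d\epsilon$, this gives $\mathbb E\sum_iD_i\lesssim x+\bar S+Q_T$. Cauchy–Schwarz and (17) now yield
$$x^2\le\mathbb E\sum_i\frac{g_{\hat t,i}^2}{D_i}\cdot\mathbb E\sum_iD_i\le C_1(Q_T+\delta x)(x+\bar S+Q_T),\qquad1\le C_1\lesssim c^{-3}.$$
If $\delta\le1/(2C_1)$, absorb the term $C_1\delta x^2$ and solve the quadratic inequality to get (3).

If $\delta>1/(2C_1)$, move all the noise into $e_t$ and apply the case just proved with $Z=Z^\circ=0$. This gives $x\lesssim Q_T+\bar S\le Q_T+2C_1\delta\bar S$, which again implies (3).

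**Step 4: the squared bound.** Here we may take $\delta=\omega=0$. Put $y=\mathbb E\|g_{\hat t}\|^2$. By (13), $\big|\|g_u\|^2-\|g_{u-n}\|^2\big|\le2C_0K\ell_{u,n}$. Using this twice, and conditioning on $\mathcal F_{u-n-1}$, gives
$$\mathbb E\big[\|g_u\|^2\|G_{u-n}\|\big]\le(C_0+\sigma)\big(\mathbb E\|g_u\|^2+4C_0K\ell_{u,n}\big).$$
By (18) and (13), there is therefore $0<\lambda\lesssim C_0+\sigma+\epsilon$ with $\mathbb E[\|g_{\hat t}\|^2\max_iD_i]\le\lambda(y+C_0Q_T)$. The inequality $g_i^2\le\frac{\lambda g_i^2}{2D_i}+\frac{g_i^2D_i}{2\lambda}$ then gives
$$y\le\lambda\,\mathbb E\,\mathcal E_{\hat t}+\tfrac12(y+C_0Q_T).$$
Together with (17), this proves (4). ∎

### A.3 Proof of Theorem 4.6

Let $u=(1,-1,\dots,1,-1)$, ordered block by block, so that $Pu=0$. Put $a=9\omega/(16d)$, which exceeds $\epsilon/3$. Let $Y_t$ be i.i.d., equal to $3a$ with probability $1/3$ and to $-a$ otherwise. Put $g=(a/3)u$ and $e_t=Y_tu-g$. Then $\mathbb Ee_t=0$, $\mathbb E\|e_t\|_1=\omega$ and $\|g\|_1=3\omega/16$.

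On the inputs $g+e_t$, both stored moments remain zero. Hence $U_t=uY_t/(|Y_t|+\epsilon)$, and
$$\mathbb E\frac{Y_t}{|Y_t|+\epsilon}=\frac{a(\epsilon-3a)}{3(3a+\epsilon)(a+\epsilon)}<0.$$
The law of large numbers and Lemma A.6 complete the proof. ∎

### A.4 Proof of Theorem 4.7

All asymptotics are as $l\to\infty$, with $x$ and $\beta$ fixed. Put $\Lambda=4+\frac12\ln k$ and $\bar x=4x/x_*$. Then
$$\kappa:=1+x/\sqrt l=1+(\bar x+o(1))\Lambda^{-1/2},$$
and we may assume $\kappa\le2$. In a block with coordinate standard deviations $\sigma_i$,
$$s_0^2=k^{-2}\sum_j\sigma_j^2,\qquad s_i^2=(1-2/k)\sigma_i^2+s_0^2.$$
The covariance of the block mean with residual $i$ is $\sigma_i^2/k-s_0^2$. It follows that $s_0\le s_i\le2\sqrt k\,s_0$, that $s_i/s_0\asymp\sqrt k$, that $\max_is_i\le\kappa\min_is_i$, and that $\varrho=O(k^{-1/2})$. Lemma A.1 gives $A_i\le\Lambda b_i$.

**Proof of (a).** Here $\bar x<4$. Let $\tau=1/\Lambda$ and $\beta^{J+1}\le\tau/4$. We establish (11) in every block, assuming $\mu\ge0$ by symmetry.

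*Case 1: $\mu\le\Lambda^{-2}\min_is_i$.* The factor required in (10) is
$$\kappa(\varsigma+3\tau/4)=1+(\bar x-2+o(1))\Lambda^{-1/2}.$$
Fix a coordinate and put $r_0=s\Lambda^{-1/2}$. For $0\le r\le r_0$, Lemma A.1 gives
$$(\mu+r)H(r)\ge\mu r\big(\sqrt{a(r)}+\sqrt{b(r)}\big)^2\ge e^{-1/(2\Lambda)}(1+\Lambda^{-1/2})^2\,\mu r\,a(0).$$
The factor on the right is $1+(2+o(1))\Lambda^{-1/2}$, which suffices because $\bar x<4$.

The function $rb(r)=\mathbb E[R\,\phi(v+R^2)]$ increases in $r$. So for $r\ge r_0$ and large $l$,
$$H(r)\ge r_0b(r_0)\ge s\Lambda^{-3/2}e^{-1/(2\Lambda)}a(0)\ge2\mu a(0).$$
Thus (10) holds for all $r\ge0$, and Lemma A.3 gives (11).

*Case 2: $\mu>\Lambda^{-2}\min_is_i$.* Fix a coordinate and put $\mu_0=s/(2\Lambda^2)\le\mu$. By (6), the argument for (8) remains valid when $\rho_q$ is multiplied by
$$\exp\Big(-\frac{\gamma_0\theta\mu_0^2}{1+2\gamma_0\theta s_0^2}\Big),\qquad\theta=\frac{y^2}{2s^2}.$$
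This factor is at least $1/e$ for $y\le1$. For $y\ge\Lambda^3$, the fraction in the exponent is $\gtrsim\min\{\Lambda^2,k\Lambda^{-4}\}$, so the factor is at most $1/\Lambda$ for large $l$.

The modified $I_1$ is therefore at least $1/(4e)$. Since $I_0\le\Lambda$, the modified $I_0$ is at most $\operatorname{arsinh}(\Lambda^3)+1$. Hence $A_i\le\Lambda'b_i$ with $\Lambda'=O(\ln\Lambda)$. For large $l$ we have $\Lambda'\le\Lambda$ and
$$1/\kappa-(1-\Lambda'^{-1/2})^2\ge\Lambda'^{-1/2}-(\kappa-1)\ge\tau.$$
Lemma A.3, applied with $\Lambda'$, gives (11).

Summing over blocks and using both parts of Lemma A.4, we obtain
$$\langle g,h\rangle\ge\Big(\frac1{10\Lambda^2}-O(k^{-1/2})\Big)\sum_i(\mu_i^2+r_i^2)A_i(r_i)\gtrsim\Lambda^{-3}\mathcal E.$$
So every vector in $\mathcal G_l(x)$ is $c$-coercive for some $c\gtrsim l^{-3}$, and Section A.2 applies.

**Proof of (b).** Here $\bar x>4$. In each block, give half of the coordinates (type 1) standard deviation $\sigma$, and the other half (type 2) standard deviation $\kappa\sigma$. Use the frozen model with $w=0$ and $J=\infty$. The proofs of Lemmas A.1 and A.4 apply to it unchanged.

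First evaluate the coefficients at $\mu=r=0$. With $q=s_0/s$,
$$d\nu_0=\frac{\sqrt{2/\pi}}s\,\varpi\Big(\frac{y^2}{2s^2}\Big)(1+y^2)^{-1/2}\prod_j(1+\gamma_jq^2y^2)^{-1/2}\,dy.$$
Hence $b\le\sqrt{2/\pi}/s$ and $a\le A\le\Lambda\sqrt{2/\pi}/s$. For a lower bound, note that on $0\le y\le1/q$,
$$\prod_j(1+\gamma_jq^2y^2)^{-1/2}\,\sum_j\frac{\alpha_j}{1+\gamma_jq^2y^2}\ge1-\tfrac32q^2y^2.$$
For fixed $l$, the factor $\varpi$ tends to $1$ uniformly on this interval as $\sigma/\epsilon\to\infty$. Integrating, we can choose $\sigma$ so large that $a\ge\sqrt{2/\pi}\,(\ln(1/q)-1)/s$ for both types. In units of $\sqrt{2/\pi}/\sigma$, we then have
$$a_1=\Lambda+O(1),\qquad a_2=\Lambda/\kappa+O(1)=\Lambda-(\bar x+o(1))\sqrt\Lambda,\qquad0<b_1,b_2\le1+o(1).$$

Now let $g_i=\mu(1-\sqrt\Lambda)$ on type 1 and $g_i=\mu(1+\sqrt\Lambda)$ on type 2. The coefficients are continuous in $\mu$ and $r$. In the same units, Lemma A.4 gives
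$$\begin{aligned}\limsup_{\mu\downarrow0}\frac{2\langle g,h\rangle}{d\mu^2}&\le a_1+a_2+\Lambda(b_1+b_2)-\sqrt\Lambda\,(a_1-a_2+b_1-b_2)+O(\Lambda^2k^{-1/2})\\&\le(4-\bar x+o(1))\Lambda.\end{aligned}$$
This is negative for large $l$. Fix $\mu>0$ with $\langle g,h\rangle<0$.

Extend the i.i.d. inputs to negative times. The updates computed from the infinite past are bounded, stationary and ergodic, with mean $h$. By (5), they differ almost surely from the zero-initialized updates by $O(\beta^{t/2})$. Birkhoff's ergodic theorem gives $\frac1n\sum_{t\le n}\langle g,U_t\rangle\to\langle g,h\rangle<0$, and Lemma A.6 supplies the instance.

It remains to treat Adam, for which $R=0$ and $h=\mu a$ in each coordinate. Apply the argument for (8) with $y=s_0\sqrt{2\gamma_0\theta}$ and $q=\sqrt\beta$, taking the two factors of $\rho_q$ from the lags $0$ and $1$. Since $\gamma_j\le\gamma_0$, this gives $a\ge\Gamma A/(2+\frac12\ln(1/\beta))$. The same bound is immediate when $s_0=0$. So for $l=0$, every centered Gaussian vector is $c$-coercive with $c\gtrsim1$, and Section A.2 applies. ∎

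## B Future Works

- The threshold in Theorem 4.7 is asymptotic, and we have not estimated $l_0$. At small fold levels, Definition 4.3 gives an explicit sufficient condition, but the exact boundary remains open.
- The powers of $\tau$ and $l$ in our constants are not optimized.
- We have run no experiments. It would be useful to measure within-block noise ratios in language models and to test whether grouping parameters by noise level improves FOAM.
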